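# TIGHT BOUNDS ON THE NASH REGRET OF MEAN-CENTRIC EQUILIBRIA IN LARGE-SCALE POTENTIAL GAMES

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies the quality of the strategies learned by empirical centroid fictitious play (ECFP). Swenson, Kar and Xavier showed that in anonymous potential games ECFP converges to the set of mean-centric equilibria (MCE), and asked how well MCE approximate Nash equilibria. We determine the worst case up to absolute constants. Consider $n\ge4$ players with $m\ge2$ actions, and suppose that a change of action by $k$ opponents alters the payoff difference between two actions by at most $\omega(k)$, where $\omega$ is a concave modulus of continuity. With $M=\min\{m,n\}$, the worst-case regret at an MCE has order $\omega(K)$, where $K$ solves
$$K\,\omega(K)=\sqrt{Mn}\;\omega\big(\sqrt{n/M}\big).$$
For $m\ge4$, the lower bound is attained by a game with a unique MCE, which ECFP learns from every initial condition. At this MCE every player has regret of order $\omega(K)$ and uses an iteratively dominated action. For $\omega(k)=\lambda k$ the order is $\lambda\sqrt n$, whatever the number of actions. For $\omega(k)=(k/n)^\alpha$, with $0<\alpha\le1$ and $m\ge n$, it is $n^{-\alpha^2/(1+\alpha)}$. In anonymous games without a potential the order is $\omega(\sqrt{Mn})$, which in the last case does not tend to zero.

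## I. INTRODUCTION

A player in a large game cannot afford to model each opponent separately. Tractable learning rules therefore replace the opponents by an aggregate, and the resulting strategies may be suboptimal against the real opponents. The size of this loss decides whether such a rule can substitute for one that learns Nash equilibria (NE).

Empirical centroid fictitious play (ECFP) [1], [2] is a rule of this kind. Each player responds as if all opponents drew their actions independently from the population's average empirical distribution. Swenson, Kar and Xavier [3] introduced the corresponding equilibrium notion, mean-centric equilibrium (MCE). They proved that ECFP learns MCE when each utility is the sum of a private term and a common permutation-invariant term. They left open how closely MCE approximate NE, and in which games.

The usual approach to such questions bounds the distance between an empirical distribution and its mean, as in the mean-field approximation results of [4], [5]. Suppose that one opponent can change a payoff difference by at most $\lambda$, in the spirit of the Lipschitz games of [6], [7]. With $n$ players and $m\le n$ actions, this approach gives regret $O(\lambda\sqrt{mn})$. In the natural scaling $\lambda=1/n$, the bound is vacuous once $m$ is comparable to $n$. Bounds that do not grow with the dimension are known under stronger continuity assumptions. These include dependence on a scalar summary [8], Hölder continuity in the Euclidean norm of an aggregate [9], and continuity in specially designed metrics [10].

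Our main contributions are as follows. (i) We show that the potential structure assumed in [3] yields a better bound, with no stronger continuity assumption. (ii) We construct games showing that this bound is optimal up to an absolute constant, for all $n\ge4$, all $m\ge2$ and every concave modulus of continuity. (iii) We show that the improvement is lost if the game has only an ordinal potential. The table gives the resulting worst-case orders of the regret, with $M=\min\{m,n\}$ and $K$ as in the abstract.

| Effect of $k$ opponents | Games of [3] | All anonymous games |
|---|---|---|
| $\omega(k)$ | $\omega(K)$ | $\omega(\sqrt{Mn})$ |
| $\lambda k$ | $\lambda\sqrt n$ | $\lambda\sqrt{Mn}$ |
| $(k/n)^\alpha$, $0<\alpha\le1$ | $n^{-\alpha/2}M^{\frac{\alpha(1-\alpha)}{2(1+\alpha)}}$ | $(M/n)^{\alpha/2}$ |

Thus, among the Hölder exponents in $(0,1]$, only $\alpha=1$ makes the number of actions irrelevant. To our knowledge the middle column is new. The upper bounds in the last column are standard.

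The upper bound combines two ideas from other settings. The first is that a smooth objective changes only to second order under a mean-preserving randomization. The closest result is the randomization gap estimate of Bonnans et al. [11], which bounds the value of an objective on a Hilbert space. Comparisons of unequal trials with their identically distributed counterparts go back to Hoeffding [12]; see [13] for the multinomial case. The second idea is Landau's method [14] of bounding a derivative through the size of a function and the regularity of that derivative. We use it to pass from values of the potential to the incentives of one player.

Section II fixes notation. Section III recalls ECFP and the standard bound. Section IV proves the improved upper bound, and Section V gives the matching constructions. Section VI concludes.

## II. PRELIMINARIES

There are $n\ge2$ players with utilities $u_i$ and multilinear mixed extensions $U_i$. We assume throughout:

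**A.1.** *The players share the action set $Y=\{1,\dots,m\}$.*

Let $\Delta$ be the set of distributions on $Y$, with vertices $e_1,\dots,e_m$. The centroid of $p\in\Delta^n$ is $\bar p=\frac1n\sum_ip_i$, and $\bar p_{-i}$ denotes $n-1$ copies of $\bar p$. Define the *regret* and the *centroid regret* of player $i$ by
$$\mathrm{reg}_i(p)=\max_{a\in Y}U_i(e_a,p_{-i})-U_i(p_i,p_{-i}),$$
$$\overline{\mathrm{reg}}_i(p)=\max_{a\in Y}U_i(e_a,\bar p_{-i})-U_i(p_i,\bar p_{-i}).$$
A profile is an NE if all regrets vanish, and an MCE if all centroid regrets vanish. The games of [3] satisfy:

**A.2.** *There are functions $f_i$ and a permutation-invariant function $\phi$ such that $u_i(y)=f_i(y_i)+\phi(y)$ for all $i$.*

The *count vector* of a group of players records how many of them use each action. We regard $\phi$ as a function of the count vector of all players. For count vectors with the same total, $\rho(x,x')=\frac12\|x-x'\|_1$ is the least number of changes of action that turn $x$ into $x'$.

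A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0<\omega(1)$. It satisfies $\omega(ck)\le c\,\omega(k)$ for $c\ge1$, and
$$\omega(s)\min\{1,k/s\}\le\omega(k)\le\omega(s)(1+k/s)\qquad(s>0).\tag{1}$$
A function $g$ of count vectors *has modulus* $\omega$ if $|g(x)-g(x')|\le\omega(\rho(x,x'))$ for all $x,x'$. In that case Jensen's inequality gives, for any coupling of $X$ and $X'$,
$$|\mathbb Eg(X)-\mathbb Eg(X')|\le\omega\big(\mathbb E\rho(X,X')\big).\tag{2}$$

**A.3.** *The game is anonymous: $u_i$ depends on $y_{-i}$ only through its count vector $x$. For all $i,a,b$, the function $D_i^{ab}(x)=u_i(a,y_{-i})-u_i(b,y_{-i})$ has modulus $\omega$.*

Every game satisfying A.2 satisfies A.3 for some $\omega$, so A.3 only measures the strength of the interaction.

*Remark 1.* For $n\ge3$, A.2 covers every anonymous exact potential game [15], up to terms in $u_i$ that do not depend on $y_i$. Such terms affect nothing below. To see this, let $P$ be a potential. Consider its mixed second difference when players $i$ and $j$ make prescribed switches and the others have a prescribed count vector. This is also a mixed difference of $u_i$, so by anonymity it does not depend on $j$. Likewise it does not depend on $i$. Since $n\ge3$, it is the same for all ordered pairs. Hence $P$ has the same mixed differences as its average $\phi$ over permutations, and $P-\phi$ has the form $\sum_if_i(y_i)$.

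We use the quantities
$$M=\min\{m,n\},\qquad\sigma=\sqrt{n/M},\qquad\Lambda=\sqrt{Mn}=M\sigma,\qquad W=\Lambda\,\omega(\sigma).$$
Let $K$ be the unique solution of $K\omega(K)=W$. Since $\sqrt n\,\omega(\sqrt n)\le\sqrt n\sqrt M\,\omega(\sigma)=W\le\Lambda\omega(\Lambda)$, we have
$$1\le\sigma\le\sqrt n\le K\le\Lambda\le n.\tag{3}$$

Given $p$ and $i$, let $X$ and $\bar X$ be the opponents' count vectors under $p_{-i}$ and $\bar p_{-i}$. We have $\mathrm{reg}_i(p)=\max_a\sum_bp_i(b)\,\mathbb ED_i^{ab}(X)$, and the same formula with $\bar X$ gives $\overline{\mathrm{reg}}_i(p)$. Therefore
$$|\mathrm{reg}_i(p)-\overline{\mathrm{reg}}_i(p)|\le\max_{a,b}\big|\mathbb ED_i^{ab}(X)-\mathbb ED_i^{ab}(\bar X)\big|.\tag{4}$$

## III. EMPIRICAL CENTROID FICTITIOUS PLAY

Let $q_i(t)$ be the empirical distribution of player $i$'s first $t$ actions, and let $\bar q(t)$ be the centroid of $q(t)=(q_1(t),\dots,q_n(t))$. In an ECFP process the first actions are arbitrary. In round $t+1$, each player $i$ chooses an action $a$ maximizing $U_i(e_a,\bar q_{-i}(t))$, with ties broken arbitrarily.

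**Theorem 1** ([3, Theorem 2]). *Under A.1 and A.2, the distance from $q(t)$ to the set of MCE tends to zero in every ECFP process.*

The standard concentration argument gives the following benchmark.

**Proposition 1.** *Under A.1 and A.3, $|\mathrm{reg}_i(p)-\overline{\mathrm{reg}}_i(p)|\le2\omega(\Lambda)$ for all $i$ and $p$.*

*Proof:* By (2) and (4), it suffices to show that $\mathbb E\rho(X,\bar X)\le2\Lambda$ for independent $X$ and $\bar X$. This is immediate if $m\ge n$. Otherwise, note that the means of $X_c$ and $\bar X_c$ differ by $|\bar p(c)-p_i(c)|$, and that each has variance at most $n\bar p(c)$. Thus
$$\mathbb E\rho(X,\bar X)\le1+\tfrac12\sum_c\sqrt{2n\bar p(c)}\le2\sqrt{mn}.\qquad∎$$

## IV. MEAN-CENTRIC EQUILIBRIA AS APPROXIMATE NASH EQUILIBRIA

We first bound the change in a permutation-invariant potential when a profile is replaced by its centroid.

**Lemma 1.** *Let $0\le\nu\le n$, and let $\psi$ be a function of the count vector of $\nu$ players, with mixed extension $\Psi$. Suppose that $x\mapsto\psi(x+e_a)-\psi(x+e_b)$ has modulus $\omega$ for all $a,b$. If $p\in\Delta^\nu$ has centroid $r$, then*
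$$|\Psi(p)-\Psi(r,\dots,r)|\le2W.$$

*Proof:* We may assume $\nu\ge2$. Put $d_i=p_i-r$, $p_i(\tau)=r+\tau d_i$ and $G(\tau)=\Psi(p(\tau))$ for $\tau\in[0,1]$. The form $\Psi$ is symmetric and multilinear. Since $\sum_id_i=0$, we have $\sum_i\Psi(d_i,p_{-j}(\tau))=0$ for every $j$. Hence
$$
\begin{aligned}
G'(\tau)&=\frac1\nu\sum_{i,j}\big[\Psi(d_i,p_{-i}(\tau))-\Psi(d_i,p_{-j}(\tau))\big]\\
&=\frac\tau\nu\sum_{i\ne j}\Psi\big(d_i,\;p_j-p_i,\;p_{-ij}(\tau)\big),
\end{aligned}\tag{5}
$$
where $p_{-ij}$ omits both players. Denote the last summand by $I_{ij}$. The function
$$g(x)=\sum_{a,b}p_i(a)r(b)\big[\psi(x+e_a)-\psi(x+e_b)\big]$$
has modulus $\omega$. If $Z$ is the count vector of the other $\nu-2$ players under $p(\tau)$, then
$$I_{ij}=\sum_c\big(p_j(c)-p_i(c)\big)\,\mathbb Eg(Z+e_c).\tag{6}$$
In particular $|I_{ij}|\le\omega(1)$, so $|G(1)-G(0)|\le n\omega(1)/2$. When $m\ge n$ this equals $W/2$, and we are done.

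Suppose now that $m<n$, and put $A=\omega(\sigma)$. Define
$$g_1(x)=\min_{x'}\big[g(x')+A\rho(x,x')/\sigma\big],\qquad g_0=g-g_1.$$
Then $g_1$ is $(A/\sigma)$-Lipschitz, and (1) gives $0\le g_0\le A$. The contribution of $g_1$ to (6) is at most $A/\sigma$ in absolute value.

To treat $g_0$, let $Z'$ be the count vector of $L$ independent draws from $r$. Let $J$ be one further draw, and put $V=Z'+e_J$. For $r(c)>0$, the multinomial formula gives
$$\mathbb P(Z'+e_c=x)=\frac{x_c}{(L+1)r(c)}\,\mathbb P(V=x).$$
The total variation distance between $Z'+e_c$ and $Z'+e_J$ is therefore
$$\frac12\,\mathbb E\left|\frac{V_c}{(L+1)r(c)}-1\right|\le\frac1{2\sqrt{(L+1)r(c)}}.\tag{7}$$

Each player counted in $Z$ can be taken to draw from $r$ with probability $1-\tau$, and from her own strategy otherwise. The number $L$ who draw from $r$ is binomial with parameters $\nu-2$ and $1-\tau$. For $\tau<1$ it satisfies
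$$\mathbb E\frac1{L+1}\le\frac1{(\nu-1)(1-\tau)}.$$
Condition on the set of these players and on the actions of the rest. Then (7) and Jensen's inequality give
$$\big|\mathbb Eg_0(Z+e_c)-\mathbb Eg_0(Z+e_J)\big|\le\frac A{2\sqrt{(\nu-1)(1-\tau)r(c)}}.$$
The coefficients in (6) sum to zero and vanish outside the support of $r$. Thus
$$|I_{ij}|\le\frac A\sigma+\frac A{2\sqrt{(\nu-1)(1-\tau)}}\sum_{c:\,r(c)>0}\frac{p_i(c)+p_j(c)}{\sqrt{r(c)}}.$$
Now $\sum_{i\ne j}(p_i(c)+p_j(c))=2\nu(\nu-1)r(c)$ and $\sum_c\sqrt{r(c)}\le\sqrt m$. Substituting into (5), and using $n/\sigma=\sqrt{mn}=\Lambda$, we obtain
$$|G'(\tau)|\le W\Big(\tau+\frac\tau{\sqrt{1-\tau}}\Big).$$
The right side integrates over $[0,1]$ to $(\frac12+\frac43)W<2W$. ∎

Under A.2, moving $k$ players from one action to another changes $\phi$ by about $k$ times the incentive of one player. The error in Lemma 1 can therefore be divided by $k$, at an additional cost of order $\omega(k)$. The two errors balance at $k=K$.

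**Theorem 2.** *Under A.1–A.3, for all $i$ and $p\in\Delta^n$,*
$$|\mathrm{reg}_i(p)-\overline{\mathrm{reg}}_i(p)|\le7\omega(K).$$
*In particular, every MCE is a $7\omega(K)$-NE, and every NE is a $7\omega(K)$-MCE.*

*Proof:* Fix $i,a,b$, and put $D(x)=\phi(x+e_a)-\phi(x+e_b)$. This differs from $D_i^{ab}$ by a constant. By (4), it suffices to bound $|\mathbb ED(X)-\mathbb ED(\bar X)|$.

Let $k=\lceil K\rceil$, so that $k\le n$ and $k^2\ge n$ by (3). Choose a set $S$ of $k$ players containing $i$. Let $r$ be the centroid of the other $n-k$ players, chosen arbitrarily if $k=n$. Let $Z$ be their count vector under $p$, and let $\bar Z$ be the count vector of $n-k$ independent draws from $r$.

With $v_j=je_a+(k-1-j)e_b$, we have the telescoping identity
$$\phi(x+ke_a)-\phi(x+ke_b)=\sum_{j=0}^{k-1}D(x+v_j).$$
Both functions on the left satisfy the hypothesis of Lemma 1 with $\nu=n-k$. Hence
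$$\left|\frac1k\sum_{j=0}^{k-1}\big[\mathbb ED(Z+v_j)-\mathbb ED(\bar Z+v_j)\big]\right|\le\frac{4W}k\le4\omega(K).\tag{8}$$

The vectors $X$ and $Z+v_j$ differ only through the $k-1$ players in $S\setminus\{i\}$. Since $k-1\le K$,
$$|\mathbb ED(X)-\mathbb ED(Z+v_j)|\le\omega(K).\tag{9}$$

Finally, $\bar p$ is a mixture that gives weight $1-k/n$ to $r$. We can therefore couple $n-k$ of the draws in $\bar X$ with those in $\bar Z$ so that each pair disagrees with probability at most $k/n$. Then
$$\mathbb E\rho(\bar X,\bar Z+v_j)\le k-1+k-k^2/n\le2(k-1)\le2K,$$
and (2) gives
$$|\mathbb ED(\bar X)-\mathbb ED(\bar Z+v_j)|\le2\omega(K).\tag{10}$$
Averaging (9) and (10) over $j$ and adding (8) completes the proof. ∎

**Corollary 1.** *Under A.1–A.3, every ECFP process satisfies $\limsup_t\mathrm{reg}_i(q(t))\le7\omega(K)$ for all $i$. If $\omega(k)=w(k/n)$ for a fixed modulus $w$, this bound tends to zero as $n\to\infty$, uniformly in $m$.*

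*Proof:* The first claim follows from Theorems 1 and 2 and the continuity of $\mathrm{reg}_i$. For the second, $W\le\Lambda\sigma\omega(1)=n\,w(1/n)$. Hence $(K/n)\,w(K/n)\le w(1/n)$, which forces $K/n\to0$ uniformly in $m$. ∎

## V. MATCHING LOWER BOUNDS

The constructions exploit one difference between a profile and its centroid. A pure profile has deterministic counts, while the counts under its centroid fluctuate. A cosine detects the difference.

Specifically, let $\xi$ be binomial with parameters $n-1$ and $\mu$, and let $0\le\theta\le\pi$. The characteristic function of $\xi$ at $\theta$ has absolute value $(1-2\mu(1-\mu)(1-\cos\theta))^{(n-1)/2}$. Since $1-\cos\theta\ge2\theta^2/\pi^2$, for every real $x$ we have
$$\mathbb E\cos(\theta\xi+x)\le\exp\big(-2(n-1)\mu(1-\mu)\theta^2/\pi^2\big).\tag{11}$$

### A. Main Result

**Theorem 3.** *Let $n,m\ge4$, and let $\omega$ be any modulus. There are a game satisfying A.1–A.3 and pure profiles $p^0,p^1$, differing in every player's action, with the following properties.*

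*(i) $p^0$ is the only MCE, and every ECFP process plays $p^0$ in all but finitely many rounds.*

*(ii) $p^1$ is the only profile that survives two rounds of elimination of strictly dominated actions. In particular, it is the only NE.*

*(iii) For every player $i$,*
$$\mathrm{reg}_i(p^0)\ge\frac{\omega(K)}{1280},\qquad\overline{\mathrm{reg}}_i(p^1)\ge\frac{\omega(K)}{1280}.$$
*Moreover, no player can change her own utility by more than $2\omega(K)$ through a unilateral deviation.*

*Proof:* **Step 1: The game.** Let $\ell=\lfloor M/2\rfloor$, so that $\ell\ge2$ and $\ell\ge2M/5$. Identify $2\ell$ of the actions with the pairs $(c,\beta)$, where $c\in\{1,\dots,\ell\}$ is a *label* and $\beta\in\{0,1\}$ is a *bit*. Give any remaining actions label $1$ and bit $0$. Write $\beta(a)$ for the bit of action $a$.

Assign each player a label $h_i$ so that the number $n_c$ of players assigned to $c$ is $\lfloor n/\ell\rfloor$ or $\lceil n/\ell\rceil$. Since $n/\ell\ge2$, we have $n_c\ge2n/(3\ell)$. Also $n_c\le\lceil n/2\rceil$. Therefore
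$$\frac4{3M}\le\frac{n_c}n\le\frac35.\tag{12}$$
Call $(h_i,0)$ and $(h_i,1)$ the *home actions* of player $i$. Let $f_i=0$ on these two actions and $f_i=-\omega(K)$ on all others. Let $p^\beta$ be the profile in which each player $i$ uses $(h_i,\beta)$.

For an action profile $y$, let $z_c$ be the number of players using label $c$, and let $s$ be the number using bit $1$. With $\theta=\pi/\sigma$, define
$$R=\frac1\ell\sum_{c=1}^\ell\cos\big(\theta(z_c-n_c)\big)-\frac78,\qquad H(s)=e^{(s-n)/K}-e^{-s/K},$$
$$\phi(y)=\frac W{120}\,R\,H(s).$$
The utilities $u_i=f_i+\phi$ satisfy A.1 and A.2.

**Step 2: The modulus.** Fix a player and two actions $a,b$. For a function $F$ of the profile, let $F_a$ be its value when the player uses $a$, viewed as a function of the opponents' count vector. Put $\partial F=F_a-F_b$. Let $\delta$ denote the difference between values at two count vectors at distance $k$, and write $[u]=\min\{1,u\}$.

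One change of action affects at most two terms of $R$, and $2\theta/\ell\le5\pi/\Lambda$. Also, the function $z\mapsto\cos(\theta(z+1))-\cos(\theta z)$ is bounded by $\theta$ and is $\theta^2$-Lipschitz. Hence
$$|R|\le2,\qquad|\partial R|\le\frac{16}\Lambda,\qquad|\delta R_a|,|\delta R_b|\le16[k/\Lambda],\tag{13}$$
$$|\delta\partial R|\le\frac2\ell\min\{2\theta,\theta^2k\}\le\frac{50}\Lambda[k/\sigma].$$
On $[0,n]$ we have $|H|\le1$, $0<H'\le2/K$ and $|H''|\le1/K^2$. Hence
$$|\partial H|\le\frac2K,\qquad|\delta H_a|\le2[k/K],\qquad|\delta\partial H|\le\frac2K[k/K].$$

Apply $\delta$ to the identity $\partial(RH)=(\partial R)H_a+R_b\,\partial H$, and recall that $W/\Lambda=\omega(\sigma)$ and $W/K=\omega(K)$. This gives
$$W|\delta\partial(RH)|\le50\omega(\sigma)[k/\sigma]+32\omega(\sigma)[k/K]+32\omega(K)[k/\Lambda]+4\omega(K)[k/K].$$
By (1) and (3), the right side is at most $118\omega(k)$. Thus A.3 holds.

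The same identity gives
$$|\partial\phi|\le\frac{16\omega(\sigma)+4\omega(K)}{120}\le\frac{\omega(K)}6.$$
So every action other than a home action is strictly dominated by both home actions. The last claim in (iii) also follows.

**Step 3: The sign of $R$ under a centroid.** Let $Q$ be the set of $r\in\Delta$ that give each label $c$ probability $n_c/n$. Suppose that player $i$ uses a home action and that her opponents draw independently from some $r\in Q$. Let $s'$ be the number of opponents using bit $1$. We claim that
$$\mathbb E\big[R\,e^{\kappa s'}\big]\le-\tfrac18\,\mathbb E\big[e^{\kappa s'}\big]\qquad\text{whenever }|\kappa|\le1/K.\tag{14}$$

Weighting by $e^{\kappa s'}$ and normalizing leaves the draws independent, with common law $\tilde r(a)\propto r(a)e^{\kappa\beta(a)}$. The weights of any two actions differ by a factor of at most $e^{1/K}$, so $\tilde r\ge e^{-1/K}r$. Let $\mu_c$ be the probability of label $c$ under $\tilde r$. By (12) and $K\ge2$,
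$$\mu_c(1-\mu_c)\ge e^{-2/K}\,\frac{n_c}n\Big(1-\frac{n_c}n\Big)\ge\frac8{15eM}.$$
Now apply (11), using $\theta^2/\pi^2=M/n$ and $(n-1)/n\ge3/4$. Under the weighted law, each cosine in $R$ has expectation at most $e^{-4/(5e)}<3/4$. This proves (14).

**Step 4: The equilibria.** The function $R$ does not depend on the bits. Against any action profile of the opponents, player $i$'s gain from using $(h_i,1)$ rather than $(h_i,0)$ is therefore
$$C\,R\,\big(e^{(s'+1-n)/K}+e^{-s'/K}\big),\qquad C=\frac W{120}\big(1-e^{-1/K}\big).\tag{15}$$
Since $K\ge2$, we have $1-e^{-1/K}\ge3/(4K)$, so $C\ge\omega(K)/160$.

When all players use home actions, $z_c=n_c$ for every $c$, and $R=1/8$. Then (15) is positive, which proves (ii). At $p^0$ we have $s'=0$, so $\mathrm{reg}_i(p^0)\ge C/8\ge\omega(K)/1280$.

When the opponents instead draw from any $r\in Q$, the expectation of (15) is negative, by (14) with $\kappa=\pm1/K$. Thus $(h_i,0)$ is the unique best response to every $r\in Q$. The centroid of $p^0$ lies in $Q$, so $p^0$ is an MCE. Conversely, every MCE is supported on home actions, so its centroid lies in $Q$, and it must equal $p^0$.

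Under the centroid of $p^1$, we have $s'=n-1$ with probability one. Then (14) and (15) give $\overline{\mathrm{reg}}_i(p^1)\ge C/8$. This completes (iii).

**Step 5: The learning process.** From the second round on, ECFP uses only home actions. Hence the distance from $\bar q(t)$ to $Q$ tends to zero. Since $Q$ is compact, $(h_i,0)$ remains the unique best response on a neighborhood of $Q$, for every $i$. The process therefore plays $p^0$ from some round on. This completes (i). ∎

### B. Two or Three Actions

A simpler game gives the same order for the remaining values of $m$.

**Proposition 2.** *Let $n\ge4$ and $m\in\{2,3\}$, and let $\omega$ be any modulus. Some game satisfying A.1–A.3 has a unique MCE, at which one player has regret at least $\omega(\Lambda)/56\ge\omega(K)/56$.*

*Proof:* Put $j=\lfloor(n-1)/2\rfloor$. Let $\phi$ depend only on the number $x$ of players using action $1$, with
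$$\phi(x+1)-\phi(x)=\frac{\omega(\sqrt n)}4\Big(\cos\frac{\pi(x-j)}{\sqrt n}-\frac78\Big).$$
Changing $x$ by at most $k$ changes this increment by at most $\frac\pi4\omega(\sqrt n)\min\{1,k/\sqrt n\}$. So A.3 holds by (1).

Let $f_1(1)=f_1(2)=0$, and make action $3$, if present, strictly dominated for player $1$. Choose the other $f_i$ so that action $1$ is strictly dominant for $j$ of the other players and action $2$ is strictly dominant for the rest.

When these players use their dominant actions, the centroid gives action $1$ a probability in $[j/n,(j+1)/n]\subset[1/4,3/4]$. By (11), the cosine then has expectation at most $e^{-9/32}<7/8$. Hence there is a unique MCE, and in it player $1$ uses action $2$. Exactly $j$ of her opponents use action $1$, so her regret is $\omega(\sqrt n)/32$. Finally, $\omega(\Lambda)\le\sqrt3\,\omega(\sqrt n)$. ∎

### C. The Role of the Potential

Without A.2, Proposition 1 cannot be improved in order, even in games where ECFP converges.

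**Proposition 3.** *Let $n,m\ge4$, and let $\omega$ be any modulus. There is an ordinal potential game satisfying A.1 and A.3 in which statements (i) and (ii) of Theorem 3 hold, and $\mathrm{reg}_i(p^0)\ge\omega(\Lambda)/256$ for every $i$.*

*Proof:* Keep the labels, the bits and the function $R$ from Theorem 3. Let $\tilde f_i=0$ on the home actions of player $i$, and let $\tilde f_i(a)=-Ba$ on every other action $a\in\{1,\dots,m\}$, where $B$ is large. Define
$$\tilde u_i(y)=\tilde f_i(y_i)+\frac{\omega(\Lambda)}{32}\,\beta(y_i)\,R(y).$$
By (13), a change by $k$ opponents alters a payoff difference by at most $\omega(\Lambda)\min\{1,k/\Lambda\}\le\omega(k)$. So A.3 holds.

The gain from using $(h_i,1)$ rather than $(h_i,0)$ is now $\omega(\Lambda)R/32$. Steps 4 and 5 apply with this expression in place of (15), using (14) with $\kappa=0$. They give (i), (ii) and the regret bound.

It remains to exhibit an ordinal potential. Compare $\tilde u_i$ with $P=\sum_j\tilde f_j+\phi$, where $\phi$ is the function from Theorem 3. A switch from home bit $0$ to home bit $1$ changes both by an amount with the sign of $R$. For large $B$, a switch involving any other action changes both by an amount with the sign of the change in $\tilde f_i$. Thus $P$ is an ordinal potential. ∎

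## VI. CONCLUSIONS

For $n\ge4$, $m\ge2$ and any concave modulus $\omega$, the worst-case regret at an MCE of an anonymous potential game lies between $\omega(K)/1280$ and $7\omega(K)$. Over all anonymous games it lies between $\omega(\Lambda)/256$ and $2\omega(\Lambda)$.

The convergence theorem of [3] can therefore be strengthened to convergence to approximate Nash equilibria at accuracy of order $\omega(K)$, and in the worst case no further. In particular, when one opponent can change a payoff difference by at most $\lambda$, vanishing regret is guaranteed exactly when $\lambda\sqrt n\to0$, regardless of the number of actions. Closeness of the strategies themselves cannot be guaranteed: for all $n,m\ge4$, the unique MCE and the unique NE may prescribe different actions to every player.

We have not tried to optimize the constants, and we have treated only ECFP with a single centroid. The sharp constant in the Lipschitz case and the corresponding bounds for the multiple-centroid versions in [1], [2] remain to be determined.
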